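# Quantum Bayes' classifiers: square-root query cost in the number of new data, and lower bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The quadratic Bayes' classifier scores a new vector by a log-determinant and a Mahalanobis distance. We study how many queries to a qRAM that prepares the training samples are needed to compute these scores. Suppose the samples are unit vectors in $\mathbb R^d$ with covariance matrix $S\succeq I/\kappa$. We are given $M$ classical unit vectors, each at squared Mahalanobis distance at most $Q$ from the mean, where $1\le Q\le4\kappa$. If $Q\ge d\sqrt\epsilon$ or $\epsilon\le1/d$, we estimate all $M$ scores to additive error $\epsilon\le1$ with

$$\widetilde O\Big(\sqrt\kappa\,\big(Q\min\{\sqrt M,d\}+\sqrt d\big)/\epsilon\Big)$$

queries. We prove that this is optimal up to logarithmic factors when $d\ge3$, $\kappa\ge20d$, $Q\ge4$ and $\epsilon\le1/40$. For the log-determinant alone we use $\widetilde O(\sqrt\kappa(d/\sqrt\epsilon+\sqrt d/\epsilon))$ queries, where existing methods give $\widetilde O(\sqrt\kappa\,d/\epsilon)$. The main technique lets many copies of a block-encoding circuit share their queries. The savings are in queries. The number of other gates is polynomial in $d,M,\kappa,1/\epsilon$ and the logarithm of the number of samples.

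**Keywords:** quantum algorithms, Bayes' classifiers, log-determinant, block-encoding, query complexity

## 1. Introduction

Supervised classification uses labelled samples to decide the labels of new data. Its cost grows with the size and dimension of the training set, which makes it a natural target for quantum algorithms. Early examples are the quantum nearest mean method [2], support vector machine [3] and discriminant analysis [4]. Such algorithms typically reach the samples through a qRAM. Each query to it addresses the whole training set, so the number of queries is a basic measure of cost.

In [1], Shao considered classifiers based on Bayes' theorem. For a class with mean $\mathbf m$, covariance matrix $S$ and prior probability $P$, the quadratic discriminant is

$$g(z)=-\tfrac12\log|S|-\tfrac12\Delta(z)+\log P,\qquad \Delta(z)=(z-\mathbf m)^TS^{-1}(z-\mathbf m).\tag{1}$$

For unit samples with $S\succeq I/\kappa$, the main theorem of [1] estimates one value of $g$ to error $\epsilon$ in stated time $\widetilde O(\kappa^2d^{2.5}/\epsilon^3)$. No lower bound is given there.

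Better tools are available for both terms of (1). Luongo and Shao [6] estimated log-determinants by singular value transformation [5] and trace estimation, and Giovannetti et al [7] did so by sampling eigenvalues. Recently Thanos et al [8] improved the dependence on the spectral gap quadratically by transforming a factor of the matrix. In our setting these ideas give $\widetilde O(\sqrt\kappa\,d/\epsilon)$ queries for $\log|S|$. The methods of Chakraborty et al [9] and of Ito and Jeffery [10] give $\widetilde O(\sqrt\kappa\,Q/\epsilon)$ queries for one distance $\Delta(z)\le Q$. For $M$ new data, the combination costs

$$\widetilde O\big(\sqrt\kappa\,(MQ+d)/\epsilon\big).\tag{2}$$

Alternatively, the operator-norm tomography of van Apeldoorn et al [11] learns the whole model accurately enough with $\widetilde O(\kappa d(Q+d)/\epsilon)$ queries. A cost proportional to $\sqrt M$ is known for $M$ expectation values in a prepared state [11, 12]. Those quantities are linear in the density matrix, whereas (1) involves its inverse.

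In this paper we improve both terms of (2). For unit samples with $S\succeq I/\kappa$ and classically given new unit vectors, theorem 1 uses

$$\widetilde O\left(\sqrt\kappa\left[\frac{Q\min\{\sqrt M,d\}+\sqrt d}{\epsilon}+\frac d{\sqrt\epsilon}+d\sqrt{\min\{M,d\}}\right]\right)\tag{3}$$

queries. The first term dominates if $Q\ge d\sqrt\epsilon$ or $\epsilon\le1/d$. In this range theorems 3 and 4 give a matching lower bound, provided $d\ge3$, $\kappa\ge20d$, $4\le Q\le4\kappa$ and $\epsilon\le1/40$. These restrictions are mild: $\kappa\ge d$ always holds, and the average of $\Delta$ over the training samples is exactly $d$. In particular, the problem of [1], with one new vector and no promise on its distance, has query complexity $\widetilde\Theta(\kappa^{3/2}/\epsilon)$.

For $M=1$ and $Q\ge d$, the bounds (2) and (3) agree, and our contribution in that case is the lower bound. We do not prove optimality when both $Q<d\sqrt\epsilon$ and $\epsilon>1/d$. Our algorithm also uses more non-query gates than the one behind (2).

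The starting point is that the antisymmetric state of $k$ registers is an eigenvector of $U^{\otimes k}$ with eigenvalue $\det U$. Agerskov and Splittorff [14] used this for determinant estimation. On $w$ copies of that state, one step of a block-encoding circuit would normally cost $kw$ queries. We show that $\widetilde O(\sqrt{kw(d+w)})$ suffice. This is the new ingredient. It is related in spirit to the superreplication of gates [15, 16], which also restricts many registers to a suitable subspace, and its proof uses uniform spectral amplification [17].

We combine it with three known ideas: Jordan's method of reading many phases at once [13], unbiased phase estimation [11], and recursive preconditioning as used for private covariance estimation by Kamath et al [18].

Section 2 constructs the block-encodings and shows how their copies share queries. Section 3 uses them to estimate log-determinants and quadratic forms. Section 4 recalls the classifiers. Section 5 contains the upper and lower bounds.

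## 2. Block-encoding on many registers

In sections 2 and 3, $A$ is an unknown real $N\times D$ matrix with

$$\|A\|_F=1,\qquad \Sigma:=A^TA\succeq I/\kappa .$$

Note that $\Sigma\preceq I$. A query is a use, possibly controlled or inverted, of a unitary that prepares $|A\rangle=\sum_{t,j}A_{tj}|t,j\rangle$. Logarithms are natural. The notation $\widetilde O$ hides polylogarithmic factors in the parameters and inverse errors, but no query bound depends on $N$.

A unitary $U$ is an $(\alpha,a,\delta)$-block-encoding of $X$ if $\|X-\alpha(\langle0^a|\otimes I)U(|0^a\rangle\otimes I)\|\le\delta$. Rectangular matrices are padded with zeros. Products and linear combinations are formed in the standard way. We use the following results of [5], numbered as in its arXiv version.

**(a)** (Theorem 56.) Let $X$ be Hermitian with a $(1,a,0)$-block-encoding, and let $p$ be a real polynomial with $|p|\le1/2$ on $[-1,1]$. Then $O(\deg p)$ uses give a $(1,a+2,\delta)$-block-encoding of $p(X)$.

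**(b)** (Theorem 58, corollary 60.) Let $X$ be Hermitian with an $(\alpha,a,0)$-block-encoding. Then $O(\alpha+\log(1/\delta))$ uses give a $(1,a+2,\delta)$-block-encoding of $e^{iX}$.

**(c)** (Theorem 30.) Let $X$ be block-encoded with normalization $\alpha$, and let $C>0$. Then $\widetilde O(1+\alpha/C)$ uses block-encode $Xf(X^\dagger X)$ with normalization $2C$, where $f$ is a real polynomial with $|f-1|\le\delta$ on $[0,C^2]$.

**(d)** (Corollary 66.) Fix constants $0<\rho<\rho'\le2\rho\le1$. Let $f(x)=\sum_la_lx^l$ be real with $\sum_l|a_l|\rho'^l\le0.45$. Then some real polynomial of degree $O(\log(1/\delta))$ is $\delta$-close to $f$ on $[-\rho,\rho]$ and bounded by $1/2$ on $[-1,1]$.

**(e)** (Lemma 25, and [19, lemma 11].) For $0<\beta<1$, there are real polynomials of degree $\widetilde O(1/\beta)$, bounded by $1$ on $[-1,1]$, of the following two kinds. One is odd and $\delta$-close to $1$ on $[\beta,1]$. The other is even and $\delta$-close to $\log(1/x)/(2\log(2/\beta))$ on $[\beta,1]$.

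**Remark 1.** These constructions are robust: an error $\delta$ in a normalized block that is used $l$ times causes an error $O(l\sqrt\delta)$ [5, lemma 22]. We nest only a bounded number of them. Choosing each inner error polynomially smaller than the outer one therefore costs only polylogarithmic factors, and we make this choice throughout.

We first describe circuits for a single register. Let $r\le D$ and $\mathcal H=\mathbb C^N\oplus\mathbb C^D\oplus\mathbb C^r$. Denote the basis vectors of the three summands by $|t\rangle$, $|j\rangle$ and $|i\rangle$. Put

$$H=\sum_{t,j}A_{tj}\big(|j\rangle\langle t|+|t\rangle\langle j|\big),\qquad\|H\|\le1 .$$

**Definition 1.** Let $\mathcal K=\mathbb C^{2^a}\otimes\mathcal H$ with $a=O(1)$. A *call* is a unitary $\exp(\tfrac i2Z\otimes H)$, where $Z$ is a known diagonal matrix with entries in $\{0,\pm1\}$. A *one-register circuit* of length $L$ is a product of $L$ calls and of known unitaries on $\mathcal K$.

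A Hermitian $k\times k$ matrix with norm at most $1$ is *accessible* if, placed on a known $k$-dimensional subspace of $\mathcal H$ and extended by zero, it has for every $\delta$ an $(O(1),O(1),\delta)$-block-encoding by a one-register circuit of length $\widetilde O(\sqrt\kappa)$.

One-register circuits are closed under inversion and under adding a control qubit.

**Lemma 1.**

(i) The matrix $K_0=\log(16\Sigma^{-1})/(4\log(8\sqrt\kappa))$ is accessible.

(ii) Let $Y\in\mathbb R^{D\times r}$ be known, and suppose that $G:=Y^T\Sigma^{-1}Y\preceq I$. Then $W^TGW$ is accessible for every known $W\in\mathbb R^{r\times k}$ with $k\le r$ and $\|W\|\le1$.

*Proof.* A linear combination of $e^{\pm iH/2}$ block-encodes $\sin(H/2)$. Apply (a) and (d) with $f=\frac12\arcsin$ and $(\rho,\rho')=(\frac12,\frac34)$. This block-encodes $H/4$.

On $\mathbb C^D$ we have $H^2=\Sigma$. Apply half of the even polynomial in (e), with $\beta=1/(4\sqrt\kappa)$, and multiply by the projector onto $\mathbb C^D$. The result is $K_0/2$, which proves (i).

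For (ii), the condition $G\preceq I$ gives $YY^T\preceq\Sigma\preceq I$. So the known matrix $H_Y=\sum_{j,i}Y_{ji}(|j\rangle\langle i|+|i\rangle\langle j|)$ has norm at most $1$, and it has a unitary dilation with one ancilla. Hence we can block-encode $(H+H_Y)/5$.

Now $H+H_Y$ is the Hermitian dilation of $\binom A{Y^T}$, so its nonzero eigenvalues have modulus at least $\kappa^{-1/2}$. Half the square of the odd polynomial in (e) therefore gives half the projector onto its range. The block of this projector on $\mathbb C^r$ is

$$\Lambda=Y^T(\Sigma+YY^T)^{-1}Y=G(I+G)^{-1},\qquad0\preceq\Lambda\preceq I/2 .$$

For $r=1$ this is essentially the projection used for witness sizes in span programs [10].

Apply (a) and (d) to $\Lambda/2$, with $f(x)=2x/(5(1-2x))$ and $(\rho,\rho')=(\frac14,\frac13)$. This gives $G/5$. Finally multiply by dilations of $W^T$ and $W$. Every step keeps the number of ancillas bounded. ∎

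Next we run a one-register circuit on $n=kw$ registers at once. Let $\mathrm{SW}_{pp'}$ swap registers $p$ and $p'$, and define

$$X_p=\sum_{p'\ne p}\mathrm{SW}_{pp'},\qquad\mathcal L=\{\phi\in\mathcal K^{\otimes n}:X_p\phi=(w-k)\phi\ \text{ for all }p\}.$$

The $X_p$ are conjugates of a Jucys–Murphy element, although no representation theory will be needed. Every operator that commutes with all swaps preserves $\mathcal L$.

For the matrix $Z$ of a given call, set

$$J_{tj}=\sum_{p=1}^n\big(Z\otimes|j\rangle\langle t|\big)_p,\qquad\mathcal J=\sum_{t,j}|t,j\rangle\otimes J_{tj}.$$

The map $\mathcal J$ does not depend on $A$. Let $\Omega_k$ be the normalized antisymmetric state in $(\mathbb C^k)^{\otimes k}$.

**Lemma 2.**

(i) For every isometry $V:\mathbb C^k\to\mathcal K$, the state $V^{\otimes n}\Omega_k^{\otimes w}$ lies in $\mathcal L$.

(ii) For $\phi\in\mathcal L$ we have $\|\mathcal J\phi\|\le C\|\phi\|$, where $C=2^a\sqrt{n(D+w)}$.

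*Proof.* (i) Call the state $\phi$. Its registers form $w$ antisymmetric groups of size $k$. Fix $p$. Each of the $k-1$ swaps inside the group of $p$ acts as $-1$.

For any other group $\mathcal G$, the vector $(I-\sum_{p'\in\mathcal G}\mathrm{SW}_{pp'})\phi$ is $k+1$ times the antisymmetrization of $\phi$ over $\mathcal G\cup\{p\}$. This vanishes, because these $k+1$ registers are supported in one $k$-dimensional space. So each other group contributes $+1$, and the total is $(w-1)-(k-1)=w-k$.

(ii) For basis vectors $u,v$ of $\mathcal K$, let $E_{vu}=\sum_p(|v\rangle\langle u|)_p$. Let $\mathcal C$ be the set of the $2^aD$ basis vectors $|b\rangle|j\rangle$, and let $\Pi_p$ project register $p$ onto their span. Since $J_{tj}=\sum_bZ_{bb}E_{(b,j),(b,t)}$, the Cauchy–Schwarz inequality gives

$$\|\mathcal J\phi\|^2=\sum_{t,j}\|J_{tj}\phi\|^2\le2^a\sum_u\sum_{v\in\mathcal C}\|E_{vu}\phi\|^2,$$

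where $u$ runs over the whole basis. Expand $E_{vu}^\dagger E_{vu}$ over pairs of registers and sum over $u$ and $v$. A pair $p=p'$ contributes $2^aD\,I$, and a pair $p\ne p'$ contributes $\mathrm{SW}_{pp'}\Pi_p$. Thus

$$\sum_u\sum_{v\in\mathcal C}E_{vu}^\dagger E_{vu}=2^aDn\,I+\sum_pX_p\Pi_p .$$

As $X_p$ is Hermitian, $\langle\phi|X_p\Pi_p|\phi\rangle=(w-k)\|\Pi_p\phi\|^2\le w\|\phi\|^2$. Hence $\|\mathcal J\phi\|^2\le2^an(2^aD+w)\|\phi\|^2\le C^2\|\phi\|^2$. ∎

**Lemma 3.** Let $U$ be a one-register circuit of length $L$. On inputs in $\mathcal L$, we can implement $U^{\otimes n}$ to error $\delta$ with $\widetilde O(L\sqrt{n(D+w)})$ queries. Apart from the known unitaries in $U$, this takes $\widetilde O(Ln^2\sqrt D)$ gates.

*Proof.* The tensor power of each factor of $U$ preserves $\mathcal L$, so errors add and it suffices to treat one call. Its tensor power is $\exp(\frac i2(\mathcal B+\mathcal B^\dagger))$, where

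$$\mathcal B=\sum_{t,j}A_{tj}J_{tj}=(\langle A|\otimes I)\mathcal J .$$

The map $\mathcal J/\sqrt D$ is a sum of $n$ partial isometries. The $p$th one applies $Z$, moves the index $t$ out of register $p$, and creates $D^{-1/2}\sum_j|j\rangle|j\rangle$ between the output and that register. So $\mathcal J$ has a block-encoding with normalization $n\sqrt D$ that uses $\widetilde O(n)$ gates and no queries.

By (c), we can block-encode $\mathcal Jf(\mathcal J^\dagger\mathcal J)$ with normalization $2C$, still without queries. One inverse query then block-encodes $\widetilde{\mathcal B}=\mathcal Bf(\mathcal J^\dagger\mathcal J)$ with normalization $2C$.

The operators $\mathcal B$, $\mathcal B^\dagger$ and $\mathcal J^\dagger\mathcal J$ commute with all swaps, so they preserve $\mathcal L$. By lemma 2, $f(\mathcal J^\dagger\mathcal J)$ is within $\delta'$ of the identity on $\mathcal L$, where $\delta'$ is the accuracy in (c). Also $\|\mathcal B\|\le n$. Hence the Hermitian operator $\widetilde{\mathcal B}+\widetilde{\mathcal B}^\dagger$ preserves $\mathcal L$ and differs there from $\mathcal B+\mathcal B^\dagger$ by at most $2n\delta'$.

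Take $\delta'=\delta/(2nL)$ and implement $\exp(\frac i2(\widetilde{\mathcal B}+\widetilde{\mathcal B}^\dagger))$ by (b). This uses $\widetilde O(C)$ queries and $\widetilde O((C+n\sqrt D)n)=\widetilde O(n^2\sqrt D)$ gates. The ancillas of this simulation lie outside $\mathcal K^{\otimes n}$ and return to $|0\rangle$ up to the allowed error. ∎

We say that a circuit *applies the phase* $\varphi$ if it maps $|0\rangle$ to $e^{i\varphi}|0\rangle$ up to error $\delta$.

**Proposition 1.** Let $K$ be an accessible $k\times k$ matrix, let $w\ge1$ be an integer, and let $s\in[-w,w]$. We can apply the phase $s\operatorname{Tr}K$ with $\widetilde O(\sqrt{\kappa\,kw(D+w)})$ queries.

*Proof.* Scale the block-encoding of $K$ by $s/w$ with a one-qubit rotation, and apply (b). We obtain a one-register circuit $U$ of length $\widetilde O(\sqrt\kappa)$ and a known isometry $V:\mathbb C^k\to\mathcal K$ such that

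$$\|UV-Ve^{isK/w}\|\le\delta/(2n),\qquad n=kw .$$

The antisymmetric state satisfies

$$(e^{isK/w})^{\otimes n}\,\Omega_k^{\otimes w}=\det(e^{isK/w})^w\,\Omega_k^{\otimes w}=e^{is\operatorname{Tr}K}\,\Omega_k^{\otimes w}.$$

So we prepare $V^{\otimes n}\Omega_k^{\otimes w}$, apply $U^{\otimes n}$ to error $\delta/2$ by lemmas 2 and 3, and undo the preparation. ∎

The next result is the source of the speedup in $M$. Its cost is governed by the Frobenius norm of $\Xi$. Treating the eigenvectors of $\Xi$ one at a time would give the trace norm.

**Proposition 2.** Let $G$ be as in lemma 1. Let $\Xi$ be a known real symmetric $r\times r$ matrix with $\|\Xi\|_F\le F$, where $F>0$. We can apply the phase $\operatorname{Tr}(\Xi G)$ with $\widetilde O(\sqrt\kappa(F+D\sqrt r))$ queries.

*Proof.* Proposition 1 allows either sign, so we treat the positive and negative parts of $\Xi$ separately. Assume then that $\Xi=\sum_i\theta_iu_iu_i^T$ with orthonormal $u_i$ and $\theta_1\ge\dots\ge\theta_r\ge0$. We have $\theta_i\le F/\sqrt i$.

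For each $l\ge0$ with $2^l\le r$, take the indices $i\le r$ with $2^l\le i<2^{l+1}$. Their number $k$ is at most $2^l$. Set $w=\lceil F2^{-l/2}\rceil$, and let $W$ have the columns $\sqrt{\theta_i/w}\,u_i$. Then $\|W\|\le1$, and these indices contribute $w\operatorname{Tr}(W^TGW)$ to the phase. We apply this contribution by lemma 1 and proposition 1.

Since $kw\le F\sqrt r+r$ and $kw^2\le(F+\sqrt r)^2$,

$$\sqrt{kw(D+w)}\le\sqrt{FD\sqrt r}+\sqrt{rD}+F+\sqrt r=O(F+D\sqrt r).$$

There are $O(\log2r)$ values of $l$. ∎

**Remark 2.** The parameters $s$ and $\Xi$ may be held in superposition in a control register. We then control the known gates on them, and the number of queries changes by at most a constant factor.

Each known unitary above acts on $\mathbb C^{2^a}\otimes\mathbb C^N$ only through the ancillas, and the rest of $\mathcal K$ has dimension $O(D)$. So these unitaries, including the diagonalization of $\Xi$, can be computed reversibly and compiled with polynomially many gates in $D$, $\log N$ and the number of bits of precision. The state $\Omega_k$ takes $\widetilde O(k^2)$ gates [20].

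## 3. Extract determinants and quadratic forms in a quantum computer

We now read out the phases. We need estimates with symmetric errors, which are obtained by a random shift as in [11]. For a power of two $h$, let

$$\Gamma=\Big\{-\frac{h-1}2,-\frac{h-3}2,\dots,\frac{h-1}2\Big\},\qquad|\chi_\varphi\rangle=\frac1{\sqrt h}\sum_{\xi\in\Gamma}e^{i\xi\varphi}|\xi\rangle .$$

**Lemma 4.** Let $|\varphi|\le1$, $0<\eta\le1$ and $40/\eta\le h<80/\eta$. From $O(\log(1/\delta))$ copies of $|\chi_\varphi\rangle$ we can estimate $\varphi$ so that the error is $\delta$-close in total variation to a symmetric random variable bounded by $\eta$.

*Proof.* For each copy, shift the phase by an independent uniform angle, measure in the Fourier basis, and subtract the shift. The error $e$ modulo $2\pi$ has the even density

$$\frac{\sin^2(he/2)}{2\pi h\sin^2(e/2)} .$$

It exceeds $\eta/3$ in modulus with probability at most $3\pi/(h\eta)<1/4$.

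Output the first outcome that is within circular distance $2\eta/3$ of more than half of the outcomes. If there is none, output the first outcome. This rule commutes with rotations and reflections of the circle, so its error is symmetric.

By Hoeffding's inequality, with probability at least $1-\delta$ a majority of the errors are at most $\eta/3$. The output then has error at most $\eta$. Conditioning on an error at most $\eta$ preserves symmetry. Since $|\varphi|+\eta<\pi$, the representative of the output in $(-\pi,\pi]$ then has the same error as a real number. ∎

**Proposition 3.** For $0<\epsilon\le1$, we can estimate $\log|\Sigma|$ to error $\epsilon$, with probability at least $1-\delta$, using $\widetilde O(\sqrt\kappa(D/\sqrt\epsilon+\sqrt D/\epsilon))$ queries.

*Proof.* We have $\log|\Sigma|=D\log16-4\log(8\sqrt\kappa)\operatorname{Tr}K_0$. Apply lemma 4 with

$$\varphi=\operatorname{Tr}K_0/D,\qquad\eta=\epsilon/(4D\log(8\sqrt\kappa)).$$

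To prepare $|\chi_\varphi\rangle$, use proposition 1 with $s=\xi/D$, $k=D$ and $w=\lceil h/D\rceil=\widetilde O(1/\epsilon)$. The cost is $\widetilde O(\sqrt{\kappa Dw(D+w)})$, as claimed. ∎

**Lemma 5.** Let $G$ be as in lemma 1, and let $0<\eta\le1$. Let $\Theta_1,\dots,\Theta_M$ be known real symmetric matrices with $\|\Theta_\ell\|_F\le1$ and $|\operatorname{Tr}(\Theta_\ell G)|\le1$. With

$$\widetilde O\big(\sqrt\kappa(\sqrt M/\eta+D\sqrt r)\big)$$

queries we can estimate all the numbers $\varphi_\ell=\operatorname{Tr}(\Theta_\ell G)$. The joint distribution of the errors is $\delta$-close in total variation to that of independent symmetric random variables bounded by $\eta$.

*Proof.* Take $h$ as in lemma 4. For $\xi$ uniform in $\Gamma^M$, put $\Xi(\xi)=\sum_\ell\xi_\ell\Theta_\ell$. The $\xi_\ell$ are independent with mean zero, so $\mathbb E\|\Xi\|_F^2\le Mh^2$. Changing one coordinate changes $\|\Xi\|_F$ by at most $h$. By McDiarmid's inequality,

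$$\|\Xi(\xi)\|_F\le F:=h\sqrt M\big(1+\sqrt{\log(1/\delta')}\big)$$

for all but a fraction $\delta'$ of the vectors $\xi$.

Prepare the uniform superposition over $\Gamma^M$. Whenever this inequality holds, apply the phase $\operatorname{Tr}(\Xi(\xi)G)=\sum_\ell\xi_\ell\varphi_\ell$ by proposition 2. The resulting state is $O(\sqrt{\delta'})$-close to $\bigotimes_\ell|\chi_{\varphi_\ell}\rangle$.

Prepare $O(\log(M/\delta))$ such states, and apply lemma 4 to each factor separately with parameter $\delta/(2M)$. On exact product states the errors are independent. An inverse polynomial choice of $\delta'$ makes the remaining discrepancy at most $\delta/2$. ∎

In particular, we may take the matrices $(e_ie_{i'}^T+e_{i'}e_i^T)/2$ with $i\le i'$. This gives a symmetric estimate $\widehat G$ of $G$ at cost $\widetilde O(\sqrt\kappa(r/\eta+D\sqrt r))$.

For a unit vector $u$, the number $u^T(\widehat G-G)u$ is a linear combination of the errors, and its squared coefficients sum to at most $2$. Under the ideal distribution of lemma 5, Hoeffding's inequality gives

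$$\Pr\big[\,|u^T(\widehat G-G)u|>\tau\eta\,\big]\le2e^{-\tau^2/4}.\tag{4}$$

Lemma 5 controls absolute errors. To obtain relative errors, we first find coordinates in which $G$ is well conditioned.

**Lemma 6.** Given an $r$-dimensional subspace of $\mathbb R^D$, we can find $Y\in\mathbb R^{D\times r}$ whose columns span it and which satisfies $I/2\preceq Y^T\Sigma^{-1}Y\preceq I$. The algorithm succeeds with probability at least $1-\delta$ and uses $\widetilde O(\sqrt\kappa\,D\sqrt r)$ queries.

*Proof.* Start with an orthonormal basis multiplied by $\kappa^{-1/2}$. Then $I/\nu\preceq G\preceq I$ with $\nu=\kappa$.

In each round, compute $\widehat G$. The unit sphere in $\mathbb R^r$ has a $1/4$-net of size at most $9^r$. The norm of a symmetric matrix is at most twice the largest modulus of its quadratic form on this net. So by (4), a choice $\eta=\Theta((r+\log(1/\delta'))^{-1/2})$ ensures $\|\widehat G-G\|\le1/8$ with probability at least $1-\delta'$. The round costs $\widetilde O(\sqrt\kappa(r^{3/2}+D\sqrt r))=\widetilde O(\sqrt\kappa\,D\sqrt r)$ queries.

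Put $T=\widehat G+I/4$. Then

$$G\preceq T\preceq G+\tfrac38I\preceq(1+\tfrac38\nu)G .$$

Replacing $Y$ by $YT^{-1/2}$ replaces $G$ by $T^{-1/2}GT^{-1/2}$. This keeps $G\preceq I$ and replaces $\nu$ by $1+3\nu/8$. That recursion converges geometrically to $8/5$, so $\nu\le2$ after $O(\log2\kappa)$ rounds. A union bound over the rounds completes the proof. ∎

**Proposition 4.** Let $y_1,\dots,y_M\in\mathbb R^D$ be known nonzero vectors, and let $0<\eta\le1$. With probability at least $1-\delta$, we can estimate every $y_\ell^T\Sigma^{-1}y_\ell$ to relative error $\eta$ using

$$\widetilde O\Big(\sqrt\kappa\Big[\min\{\sqrt M,D\}/\eta+D\sqrt{\min\{M,D\}}\Big]\Big)$$

queries.

*Proof.* Apply lemma 6 to the span of the $y_\ell$, whose dimension is $r\le\min\{M,D\}$. Write $y_\ell=\lambda_\ell Yu_\ell$ with known scalars $\lambda_\ell$ and unit vectors $u_\ell$. Then $y_\ell^T\Sigma^{-1}y_\ell=\lambda_\ell^2\,u_\ell^TGu_\ell$ and $u_\ell^TGu_\ell\ge1/2$. So it suffices to estimate each $u_\ell^TGu_\ell$ to error $\eta/2$.

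If $M\le D^2$, apply lemma 5 with $\Theta_\ell=u_\ell u_\ell^T$.

If $M>D^2$, compute $\widehat G$ with entrywise precision $\eta/(2\tau)$, where $\tau=2\sqrt{\log(8M/\delta)}$, and use $u_\ell^T\widehat Gu_\ell$. Under the ideal distribution, (4) and a union bound show that all these values are accurate except with probability $\delta/4$. The cost is $\widetilde O(\sqrt\kappa(D/\eta+D\sqrt r))$. ∎

## 4. Bayes' classifiers

Suppose there are $q$ classes, each modelled by a Gaussian distribution. Let $P_i$, $\mathbf m_i$ and $S_i$ be the known frequency, the sample mean and the sample covariance of class $i$. The Bayes' rule puts $z$ in the class with the largest posterior probability. Equivalently, it maximizes the discriminant (1) formed from $P_i,\mathbf m_i,S_i$. This is the quadratic classifier.

Using the pooled covariance $S_{\rm pool}=\sum_iP_iS_i$ for every class gives the linear classifier

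$$g_i^{\rm linear}(z)=z^TS_{\rm pool}^{-1}\mathbf m_i-\tfrac12\mathbf m_i^TS_{\rm pool}^{-1}\mathbf m_i+\log P_i .$$

Following [1], we treat the quadratic classifier one class at a time and drop the class index. The samples are unit vectors $x^0,\dots,x^{N-1}\in\mathbb R^d$, with

$$\mathbf m=\frac1N\sum_tx^t,\qquad S=\frac1N\sum_t(x^t-\mathbf m)(x^t-\mathbf m)^T .$$

The qRAM is a unitary

$$\mathcal O=\sum_t|t\rangle\langle t|\otimes O_t,\qquad O_t|0\rangle=|x^t\rangle.\tag{5}$$

A query is a use of $\mathcal O$ or $\mathcal O^\dagger$, possibly controlled. An algorithm must work for every $N$ and every unitary of this form.

**Definition 2.** The *evaluation problem* has known parameters $d,M,\kappa,Q,\epsilon$, where $1\le Q\le4\kappa$ and $0<\epsilon\le1$. The input is $\mathcal O$ together with classical unit vectors $z_1,\dots,z_M$. It is promised that $S\succeq I/\kappa$ and $\Delta(z_\ell)\le Q$ for all $\ell$. The task is to estimate all the values $g(z_\ell)$ to additive error $\epsilon$, with joint success probability at least $2/3$.

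**Remark 3.** Since $\operatorname{Tr}S\le1$, we have $\kappa\ge d$. Every unit vector satisfies $\Delta(z)\le4\kappa$, so the choice $Q=4\kappa$ places no condition on the new data. Also $\frac1N\sum_t\Delta(x^t)=\operatorname{Tr}(S^{-1}S)=d$. Thus any promise that admits the training samples themselves has $Q\ge d$.

## 5. Quantum speedups of Bayes' classifiers and their limits

### 5.1. Quantum speedup of the quadratic classifier

**Theorem 1.** The evaluation problem can be solved with

$$\widetilde O\left(\sqrt\kappa\left[\frac{Q\min\{\sqrt M,d\}+\sqrt d}{\epsilon}+\frac d{\sqrt\epsilon}+d\sqrt{\min\{M,d\}}\right]\right)$$

queries and $\operatorname{poly}(d,M,\kappa,1/\epsilon,\log N)$ other gates. Estimating $\log|S|$ alone to error $\epsilon$ takes $\widetilde O(\sqrt\kappa(d/\sqrt\epsilon+\sqrt d/\epsilon))$ queries.

*Proof.* Let $D=d+1$, and let $A$ have the rows $(1,x^t)/\sqrt{2N}$. Then $\|A\|_F=1$, and one controlled query to (5) prepares $|A\rangle$. We have

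$$\Sigma=\frac12\begin{pmatrix}1&\mathbf m^T\\ \mathbf m&S+\mathbf m\mathbf m^T\end{pmatrix}.$$

Taking the Schur complement gives $|\Sigma|=2^{-D}|S|$ and, for $u\in\mathbb R$ and $v\in\mathbb R^d$,

$$(u,v)^T\Sigma^{-1}(u,v)=2u^2+2(v-u\mathbf m)^TS^{-1}(v-u\mathbf m).\tag{6}$$

Since $\|\mathbf m\|\le1$, the right side is at most $(2+4\kappa)(u^2+\|v\|^2)$. So $\Sigma\succeq I/(6\kappa)$, and sections 2 and 3 apply with $6\kappa$ in place of $\kappa$.

Proposition 3 estimates $\log|S|=\log|\Sigma|+D\log2$ to error $\epsilon$. For $y_\ell=(1,z_\ell)/\sqrt2$, equation (6) gives $y_\ell^T\Sigma^{-1}y_\ell=1+\Delta(z_\ell)\le2Q$. Hence proposition 4 with $\eta=\epsilon/(2Q)$ estimates every $\Delta(z_\ell)$ to error $\epsilon$.

Take $\delta=1/6$ in both propositions and substitute the estimates into (1). Adding the two costs gives the query bound. The gate bound follows from lemma 3 and remark 2. ∎

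**Remark 4.** The parameter $Q$ need not be supplied. After lemma 6 has been applied, the numbers $\lambda_\ell^2$ in the proof of proposition 4 determine every $1+\Delta(z_\ell)$ within a factor of two.

### 5.2. Quantum speedup of the linear classifier

Here the oracle (5) covers the samples of all classes, and the label of each sample is known.

**Theorem 2.** Suppose that $q=O(1)$, $S_{\rm pool}\succeq I/\kappa$ and $P_i\ge1/\kappa$ for all $i$. Given $M$ classical unit vectors, we can estimate all the values $g_i^{\rm linear}(z_\ell)$ to error $\epsilon\le1$, with probability at least $2/3$, using $\widetilde O(\kappa^{3/2}\min\{\sqrt M,d\}/\epsilon)$ queries.

*Proof.* Let $A$ have the rows $(e_{i(t)},x^t)/\sqrt{2N}$, where $i(t)$ is the class of $x^t$. Then $D=d+q$. As in (6), for $u\in\mathbb R^q$,

$$(u,v)^T\Sigma^{-1}(u,v)=2\sum_i\frac{u_i^2}{P_i}+2\Big(v-\sum_iu_i\mathbf m_i\Big)^TS_{\rm pool}^{-1}\Big(v-\sum_iu_i\mathbf m_i\Big).$$

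Thus $\|\Sigma^{-1}\|=O(\kappa)$. Moreover,

$$g_i^{\rm linear}(z)=\tfrac14(0,z)^T\Sigma^{-1}(0,z)-\tfrac14(e_i,z)^T\Sigma^{-1}(e_i,z)+\frac1{2P_i}+\log P_i .$$

Apply proposition 4 to these $(q+1)M$ vectors with $\eta=\Theta(\epsilon/\kappa)$. Its second term is absorbed because $D=O(\kappa)$. ∎

For comparison, [1, theorem 2] takes time $\widetilde O(\kappa^2\sqrt d/\epsilon^2)$ for each new vector.

### 5.3. Lower bounds for the quadratic classifier

Throughout this subsection we assume

$$d\ge3,\qquad\kappa\ge20d,\qquad4\le Q\le4\kappa,\qquad\epsilon\le1/40.\tag{7}$$

Write $d'=d-1$, and let $e_0,\dots,e_{d'}$ be the standard basis, with $e_0=|0\rangle$.

**Theorem 3.** Under (7), the evaluation problem with $M=1$ requires $\Omega(\sqrt\kappa(Q+\sqrt d)/\epsilon)$ queries. Estimating $\log|S|$ to error $\epsilon$ requires $\Omega(\sqrt{\kappa d}/\epsilon)$ queries. Both bounds hold even if a query may also return the full classical description of a sample, in superposition over its index.

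*Proof.* Nayak and Wu [21] showed that distinguishing $n$-bit strings of weights $l<l'\le n/2$ takes $\Omega(\sqrt{nl}/(l'-l))$ queries. Let $p\le1/4$ and $\tau\le1$ be positive rationals. For a suitable length, distinguishing density $p$ from density $(1+\tau)p$ then takes

$$\Omega\big(1/(\tau\sqrt p)\big)\tag{8}$$

queries. We build two training sets from a string $b$ of density $\mu\in\{p,(1+\tau)p\}$. Each sample depends on at most one bit, so either kind of query costs $O(1)$ queries to $b$. We will use $\log(1+\tau)\ge\tau/2$.

*First construction.* For each bit of $b$ and each $1\le j\le d'$, include the pair $\pm e_j$ if the bit is $1$, and the pair $\pm e_0$ otherwise. Then

$$\mathbf m=0,\qquad S=\operatorname{diag}(1-\mu,\mu/d',\dots,\mu/d').$$

Choose $p\in[d/\kappa,2d/\kappa]$, $\tau\in[10\epsilon/d',20\epsilon/d']$ and $z=e_0$. The promises hold, since $\mu\le1/5$ and $\Delta(z)=1/(1-\mu)\le2$. Up to a constant independent of $\mu$,

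$$-2g(z)=d'\log\mu+\log(1-\mu)+\frac1{1-\mu}.$$

The sum of the last two terms increases with $\mu$. So the two values of $g(z)$ differ by at least $d'\tau/4>2\epsilon$. The same gap holds for $\log|S|$, whose derivative with respect to $\log\mu$ is $d'-\mu/(1-\mu)\ge d'/2$. Now (8) gives $\Omega(\sqrt{\kappa d}/\epsilon)$ for both tasks. This also proves the first claim when $Q<64$.

*Second construction.* Let $Q\ge64$. In one half of the samples, each bit of $b$ contributes equally many pairs, which are $\pm e_1$ if the bit is $1$ and $\pm e_0$ otherwise. The other half is divided evenly among $\pm e_2,\dots,\pm e_{d'}$. Then $\mathbf m=0$ and

$$S=\tfrac12\operatorname{diag}\Big(1-\mu,\ \mu,\ \frac1{d-2},\dots,\frac1{d-2}\Big).$$

Choose $p\in[2/\kappa,4/\kappa]$ and $\tau\in[300\epsilon/Q,600\epsilon/Q]$. Let $z=\sqrt{1-\alpha^2}\,e_0+\alpha e_1$ with $\alpha^2=Q/(4\kappa)$. Then $S\succeq I/\kappa$ and $\Delta(z)\le Q/4+3\le Q$. Up to a constant,

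$$-2g(z)=\log\mu+\frac{2\alpha^2}\mu+\log(1-\mu)+\frac{2(1-\alpha^2)}{1-\mu}.$$

For $p\le\mu\le2p$, the derivative with respect to $\log\mu$ is at most $2-Q/16\le-Q/32$. So the two values of $g(z)$ differ by at least $Q\tau/128>2\epsilon$. Now (8) gives $\Omega(\sqrt\kappa\,Q/\epsilon)$. ∎

The next bound concerns the oracle (5) only.

**Theorem 4.** Under (7), the evaluation problem requires

$$\Omega\left(\frac{\sqrt\kappa\,Q}\epsilon\min\Big\{\sqrt M,\ d,\ \frac Q\epsilon\Big\}\right)$$

queries.

*Proof.* We hide a sign matrix in the samples so that each new vector reveals one sign. Set

$$s=\Big\lfloor\min\Big\{\sqrt M,\frac{d'}2,\frac Q{160\epsilon}\Big\}\Big\rfloor\ge1,\qquad\eta=\frac{80\epsilon}Q,\qquad\lambda=\frac4\kappa .$$

For $c\in\{\pm1\}^{s\times s}$, define on the span of $e_1,\dots,e_{d'}$ the matrices

$$B=\eta\sum_{i,j=1}^sc_{ij}\,e_{s+i}e_j^T,\qquad R=I+B .$$

Then $B^2=0$ and $\|B\|\le s\eta\le1/2$. Hence $R^{-1}=I-B$, $\det R=1$ and $RR^T\succeq I/4$.

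*The samples.* Let $p_j=1/(2s)$ for $1\le j\le s$, and $p_j=1/(2(d'-s))$ for $s<j\le d'$. Take $N$ divisible by $8s(d'-s)$. A fraction $p_j$ of the samples has *type* $j$, and is divided evenly among the four vectors

$$\pm\beta_je_0\pm\sqrt{\lambda/p_j}\,Re_j .$$

Here $\beta_j>0$ normalizes the vector. It does not depend on $c$, and $\beta_j^2\ge1-10d/\kappa\ge1/2$. With $\beta^2=\sum_jp_j\beta_j^2$, we get

$$\mathbf m=0,\qquad S=\beta^2\oplus\lambda RR^T\succeq I/\kappa .$$

The determinant of $S$ does not depend on $c$.

*The new data.* Put $\alpha^2=Q/(10\kappa)\le2/5$. For $i,j\le s$, let

$$z_{ij}=\sqrt{1-2\alpha^2}\,e_0+\alpha(e_j+e_{s+i}),$$

repeating vectors if $M>s^2$. Using $R^{-1}=I-B$, we find

$$\Delta(z_{ij})=\frac{1-2\alpha^2}{\beta^2}+\frac Q{40}\big(2-2\eta c_{ij}+s\eta^2\big)\le2+\frac Q{10}\le Q .$$

Therefore $g(z_{ij})=g_0+2\epsilon c_{ij}$ with $g_0$ independent of $c$. A correct output thus determines $c$.

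*The oracle.* Write a sample of type $j$ as $x^t=\sigma_t\bar x^t$, where $\sigma_t=\pm1$ and the $e_0$-coordinate of $\bar x^t$ is $\beta_j$. Define

$$O_t=\sigma_t(2v_tv_t^T-I),\qquad v_t=\frac{e_0+\bar x^t}{\sqrt{2+2\beta_j}}.$$

Then $O_te_0=x^t$, and the resulting oracle $\mathcal O_c$ is its own inverse.

Let $c^{ij}$ be $c$ with the entry $(i,j)$ flipped, and put $\gamma=\eta\sqrt{2\lambda s}$. The flip affects only samples of type $j$. It changes each such $v_t$ by a multiple of $e_{s+i}$ of length at most $2\gamma$.

Let $\Pi_j$ project onto the sample indices of type $j$. Let $\Pi_{ij}$ project in addition onto $e_{s+i}$ in the data register. From the identity $v'v'^T-vv^T=(v'-v)v'^T+v(v'-v)^T$ we obtain

$$|\langle\phi|(\mathcal O_{c^{ij}}-\mathcal O_c)|\psi\rangle|\le4\gamma\big(\|\Pi_{ij}\phi\|\,\|\Pi_j\psi\|+\|\Pi_j\phi\|\,\|\Pi_{ij}\psi\|\big).\tag{9}$$

The same inequality holds for controlled queries.

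*Counting queries.* We use the adversary method of Ambainis [22]. Defer all measurements, and let $\psi_c$ be the state of the algorithm on input $c$. For uniform $c$, set

$$\Phi=\sum_{i,j=1}^s\mathbb E_c\langle\psi_c|\psi_{c^{ij}}\rangle .$$

Initially $\Phi=s^2$. At the end, each pair of states is distinguished with error at most $1/3$, so $|\Phi|\le\frac{2\sqrt2}3s^2$. Gates that do not depend on $c$ leave $\Phi$ unchanged.

A query changes $\langle\psi_c|\psi_{c^{ij}}\rangle$ by $\langle\phi_c|(\mathcal O_{c^{ij}}-\mathcal O_c)|\psi_{c^{ij}}\rangle$, where $\phi_c=\mathcal O_c\psi_c$. We have $\sum_{i,j}\Pi_{ij}\preceq I$ and $\sum_{i,j}\Pi_j\preceq sI$, and each $c^{ij}$ is uniform. By (9) and the Cauchy–Schwarz inequality, one query changes $\Phi$ by at most $8\gamma\sqrt s$. The number of queries is therefore

$$\Omega\Big(\frac{s^2}{\gamma\sqrt s}\Big)=\Omega\Big(\frac s{\eta\sqrt\lambda}\Big)=\Omega\Big(\frac{s\sqrt\kappa\,Q}\epsilon\Big).\qquad∎$$

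**Corollary 1.** Assume (7), and assume that $Q\ge d\sqrt\epsilon$ or $\epsilon\le1/d$. Then the query complexity of the evaluation problem is

$$\widetilde\Theta\Big(\sqrt\kappa\,\big(Q\min\{\sqrt M,d\}+\sqrt d\big)/\epsilon\Big).$$

With no promise on the distances, that is $Q=4\kappa$, it is $\widetilde\Theta(\kappa^{3/2}\min\{\sqrt M,d\}/\epsilon)$.

*Proof.* Either assumption gives $d\le Q/\epsilon$ and $d/\sqrt\epsilon\le(Q+\sqrt d)/\epsilon$. So the first term of theorem 1 dominates the other two, and the minimum in theorem 4 equals $\min\{\sqrt M,d\}$. Theorem 3 supplies the remaining term of the lower bound. ∎

Table 1 compares the bounds at the typical distance $Q=d$.

**Table 1.** Queries for unit samples with $S\succeq I/\kappa$, up to polylogarithmic factors. The first row lists the stated running times of [1]. The second and third rows are obtained by applying the cited methods to this problem. The last row assumes (7).

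| Method | Log-determinant | $M$ new data, $Q=d$ |
|---|---|---|
| Shao [1] | $\kappa^2d^{2.5}/\epsilon^3$ | $\kappa^2d^{2.5}/\epsilon^3+M\kappa^2\sqrt d/\epsilon^2$ |
| Tomography [11] | $\kappa d^2/\epsilon$ | $\kappa d^2/\epsilon$ |
| Methods of [5, 6, 8–10] | $\sqrt\kappa\,d/\epsilon$ | $\sqrt\kappa\,dM/\epsilon$ |
| Theorem 1 | $\sqrt\kappa\,(d/\sqrt\epsilon+\sqrt d/\epsilon)$ | $\sqrt\kappa\,d\min\{\sqrt M,d\}/\epsilon$ |
| Lower bounds | $\sqrt{\kappa d}/\epsilon$ | $\sqrt\kappa\,d\min\{\sqrt M,d\}/\epsilon$ |

## 6. Conclusions

Under the assumptions of corollary 1, we determined the number of qRAM queries needed to evaluate the quadratic Bayes' classifier, up to logarithmic factors. The bound is tight jointly in the dimension, the smallest eigenvalue, the Mahalanobis distance, the precision and the number of new data. It grows as $\sqrt M$ until $M\approx d^2$, and only polylogarithmically after that. Both this speedup and the faster log-determinant algorithm come from lemma 3, which lets identical circuits on antisymmetric states share their queries.

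Two questions remain. First, we do not know whether the term $\sqrt\kappa\,d/\sqrt\epsilon$ is necessary for the log-determinant when $\epsilon>1/d$. Second, lemma 3 pays for its saving in queries with additional gates that do not touch the data. A more efficient implementation of the map $\mathcal J$ would be a first step towards a comparable saving in running time.
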